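# Two Impossibility Results for Adaptive Speed Observers of Mechanical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Romero and Ortega designed a smooth speed observer that converges, for a class of mechanical systems, under constant disturbances and some unknown friction coefficients. This note rules out two natural improvements. We consider any mechanical system with an unknown friction coefficient and a linearly controllable equilibrium, and any finite-dimensional observer with locally Lipschitz equations and bounded state. First, if the equations have one-sided directional derivatives, the observer cannot reject all *convergent* disturbances, even when the coefficient has only two possible values. Second, if the coefficient ranges over an interval and the initial observer state over an open set, no convergence rate can be guaranteed, even for a known constant disturbance. Two observers, valid along bounded trajectories, delimit the first result. A smooth one, for the class of Romero and Ortega, rejects disturbances that converge at any one prescribed rate. A locally Lipschitz one, for a single mass with finitely many possible coefficients, rejects all convergent disturbances, so the differentiability hypothesis cannot be dropped.

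## 1 Introduction

The speed of a mechanical system with a known model can be recovered from its position, globally and exponentially [2]. In [1] adaptation was introduced to cope with constant disturbances and, for systems with zero Riemann symbols, with some unknown friction coefficients. See [3,4] for later designs. The friction-adaptive result of [1] requires the disturbance to be exactly constant, and it gives no convergence rate. It is also remarked there that the observability rank condition fails at zero velocity.

In this paper we show that this degeneracy makes both limitations unavoidable. The results concern systems with a linearly controllable equilibrium and observers with locally Lipschitz equations and bounded state. First, if the observer has one-sided directional derivatives, some convergent disturbance makes the speed error burst forever. For a single mass we determine the worst-case small-signal error up to a constant factor. At a given gain, a linear observer that does not estimate the friction attains it. Second, if the coefficient is only known to lie in an interval, no convergence rate holds from an open set of initial observer states.

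Parameter drift and bursting have long been known for particular algorithms [5,6]. The closest earlier work is that of Tsakalis [7,8], who bounded from below the worst-case error of a wide class of parameter estimators under small perturbations. We borrow his scenario: a weak signal teaches the estimator a wrong parameter, and a stronger signal exposes it. That scenario is formulated for algorithms that carry a parameter estimate and predict with it. The observers considered here need not have an estimate, may keep different estimates for different signal levels, and only face perturbations that die out. This distinction matters, because in Section 6 we construct such an observer that has no persistent bursts. As for rates, the negative results [9,10] concern particular adaptive laws and include the parameter error, whereas ours concerns the speed error alone.

Section 2 states the two problems, and Section 3 gives the standing assumption and preliminary lemmas. The impossibility results are proved in Sections 4 and 5. Section 6 presents the two observers, Section 7 treats physical examples, and Section 8 lists open questions.

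*Notation.* The Euclidean basis vectors are $e_i$, and $\alpha$ is a generic positive constant. The Laplace variable is $s$. We write $\mathrm{sat}_L(x):=\max\{-L,\min\{x,L\}\}$ and
$$f'(P;h):=\lim_{a\downarrow0}\frac{f(P+ah)-f(P)}{a}.$$

## 2 Formulation of two problems in adaptive speed observation

We consider the systems of [1], written in Lagrangian form:
$$M(q)\ddot q+C(q,\dot q)\dot q+\nabla V(q)+\mathfrak R\dot q=G(q)u+d(t).\tag{1}$$
Here $q\in\mathbb R^n$ and $u\in\mathbb R^m$. The mappings $M=M^\top>0$, $V$ and $G$ are smooth, $C$ is the Coriolis matrix, and $\mathfrak R=\mathrm{diag}\{r_1,\dots,r_n\}$. For the negative results it is enough that one coefficient $r:=r_i$ is unknown.

An *observer* is a system
$$\dot X=A(X,q,u),\qquad \hat v=B(X,q,u),\tag{2}$$
with $X\in\mathbb R^N$, $N$ arbitrary, and $A,B$ locally Lipschitz. Its error is $\tilde v:=\hat v-\dot q$. When we say that $X$ is bounded, we include that it exists for all $t\ge0$.

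We call the observer *semidifferentiable* if $A'(P;h)$ and $B'(P;h)$ exist for all $P$ and $h$. This holds for all compositions of $C^1$ mappings with maxima, minima and norms. It therefore covers the first observer of [1], and its modifications by saturations, continuous dead zones, leakage or smooth projection.

We ask whether an observer whose state is bounded whenever the plant signals are bounded can do either of the following.

- **P1.** Ensure $\tilde v(t)\to0$ for every *convergent* disturbance.
- **P2.** Ensure $\tilde v(t)=O(\rho(t))$ for every *constant* disturbance, where $\rho(t)\to0$ is a fixed function. The implied constant may depend on the parameters, the input and the initial conditions.

**Remark 2.1.** For systems with zero Riemann symbols and *known* friction, both answers are positive. In the notation of [1], the error model of its first observer is then
$$\dot{\tilde p}=-(R+\lambda I)\tilde p+T^\top\tilde d,\qquad \dot{\tilde d}=-T\tilde p.$$
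Along a bounded trajectory, $|\tilde p|^2+|\tilde d|^2-c\,\tilde p^\top T^\top\tilde d$ is a strict Lyapunov function for small $c>0$. The model is thus exponentially stable and rejects vanishing perturbations.

**Remark 2.2.** Boundedness and some regularity must be imposed. The observer $\hat v=L(q-x)$, $\dot x=\hat v$, $\dot L=1$ has an unbounded state and gives $\tilde v=O(1/t)$ whenever $\dot q$ and $\ddot q$ are bounded. The discontinuous differentiator of [12] is exact after a finite time if a bound on $\ddot q$ is known.

## 3 A suitable family of experiments

### 3.1 Assumption on the system

**Assumption 3.1.** There are $q^*,u^*,d^*$ with $\nabla V(q^*)=G(q^*)u^*+d^*$ such that the linearization
$$M(q^*)\ddot z+\mathfrak R\dot z+Kz=G(q^*)w\tag{3}$$
is controllable for each value of $r$ under consideration. Here $K$ is the Jacobian of $\nabla V(q)-G(q)u^*$ at $q^*$.

In Sections 3–5, the symbols $q,u,d$ denote deviations from $q^*,u^*,d^*$. Any smooth pair $(q,u)$ solves (1) with coefficient $r$ for exactly one disturbance, which we call $d_r$. Clearly,
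$$d_r-d_{r'}=(r-r')\dot q_i\,e_i.\tag{4}$$
The signals $X$ and $\tilde v$ depend only on $X(0)$ and $(q,u)$. They do not depend on the value of $r$ used to explain the pair.

Fix an integer $k\ge0$ and a number $\sigma\in(0,1]$, both arbitrary. We use the following terms.

- The *size* of $(q,u)$ is the supremum over time of the norms of $q,\dots,q^{(k+2)}$ and $u,\dots,u^{(k)}$.
- Its *$r$-residual* is the supremum over time of the norms of $d_r,\dots,d_r^{(k)}$.
- An *experiment* is a smooth pair on $[0,\infty)$, of size at most $\sigma$, that vanishes near $t=0$.
- An *episode* is a smooth pair on a compact interval of length at least one that vanishes near both ends.

Episodes are concatenated like words, and $O$ denotes the zero episode of length one. Each $d_r^{(j)}$, $j\le k$, is a smooth function of the quantities that define the size, and it vanishes when they do. Hence, for sizes at most one,
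$$r\text{-residual}\le\alpha\cdot\text{size}.\tag{5}$$

A *probe* is a smooth $w:[0,1]\to\mathbb R^m$ that vanishes near $0$. We write $z_r$ for the response of (3) to $w$ from rest. A *test family* with constant $\kappa>0$ consists of episodes $\mathcal T(r,a)$, defined for all small $a>0$, such that:

1. the $r$-residual is zero;
2. $u=aw$ on $[0,1]$, and $|u|\le\kappa a$ throughout;
3. the size tends to zero with $a$.

By differentiable dependence on $a$, the position $q$ in $\mathcal T(r,a)$ satisfies
$$\tfrac1a(q,\dot q)\to(z_r,\dot z_r)\quad\text{uniformly on }[0,1]\text{ as }a\downarrow0.\tag{6}$$

**Lemma 3.1.** Under Assumption 3.1, every probe and every $r$ admit a test family whose episodes have length two.

*Proof.* Extend $w$ to a smooth function with compact support in $(0,2)$. By controllability, there are smooth $w_1,\dots,w_{2n}$, compactly supported in $(1,2)$, that steer (3) from rest to a basis of $\mathbb R^{2n}$ at time $2$.

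Apply $u=aw+\sum_jc_jw_j$ to (1), from rest and with $d=0$. The implicit function theorem gives a smooth $c(a)$, with $c(0)=0$, for which the state at time $2$ is zero. Since $u$ vanishes near both ends, so does $q$, by uniqueness. Finally, $(q,u)$ is smooth in $(t,a)$ and zero at $a=0$, so its size is $O(a)$. ∎

### 3.2 Two lemmas on observers

Fix any norm on $\mathbb R^N$. On every bounded set there is a constant $\Lambda$ such that
$$|f(X,q,u)-f(\bar X,\bar q,u)|\le\Lambda\big(|X-\bar X|+|q-\bar q|\big),\qquad f\in\{A,B\}.\tag{7}$$

**Lemma 3.2.** Drive (2) from one initial state by $(q^0,u)$ and by $(q^1,u)$. If (7) holds on a set containing both solutions, then
$$|\hat v^0(t)-\hat v^1(t)|\le\Lambda e^{\Lambda t}\max_{[0,t]}|q^0-q^1|.$$
The same is true if $A$ and $B$ also depend measurably on time.

*Proof.* Gronwall's inequality gives $|X^0(t)-X^1(t)|\le(e^{\Lambda t}-1)\max_{[0,t]}|q^0-q^1|$. Now apply (7) to $B$. ∎

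The next lemma is a version of the directional differentiability of flows, see [13].

**Lemma 3.3.** Let (2) be semidifferentiable. Let $\bar X(t)$ solve it on $[0,1]$ with $(q,u)=0$, and put $P(t):=(\bar X(t),0,0)$. Suppose that $a_j\downarrow0$, that the $q_j$ are continuous, and that $q_j/a_j\to z$ uniformly.

Then, for large $j$, the solution $Y_j$ driven by $(q_j,a_jw)$ from $\bar X(0)$ exists on $[0,1]$. Moreover, $[B(Y_j,q_j,a_jw)-B(P)]/a_j$ converges pointwise to the output $\beta$ of
$$\dot\xi=A'(P;\xi,z,w),\qquad \xi(0)=0,\qquad \beta=B'(P;\xi,z,w).\tag{8}$$

*Proof.* The right-hand side of (8) is measurable in $t$, globally Lipschitz in $\xi$ and bounded at $\xi=0$. So $\xi$ exists and is unique. By Gronwall's inequality, $Y_j$ exists for large $j$ and $\xi_j:=(Y_j-\bar X)/a_j$ is uniformly bounded. The Lipschitz property gives
$$|\xi_j-\xi|(t)\le\alpha\int_0^t\Big(|\xi_j-\xi|+\Big|\frac{q_j}{a_j}-z\Big|\Big)+\int_0^1\Big|\frac{A(P+a_j(\xi,z,w))-A(P)}{a_j}-A'(P;\xi,z,w)\Big|.$$
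The last integral tends to zero by dominated convergence. Hence $\xi_j\to\xi$ uniformly. The claim follows because $B$ is locally Lipschitz and has directional derivatives. ∎

## 4 A lower bound for convergent disturbances

Fix two values $r^0\ne r^1$ and one initial state $X(0)$. An experiment is *admissible* if, for $r=r^0$ or for $r=r^1$, the disturbance $d_r$ and its first $k$ derivatives tend to zero.

Let $\mathcal E(a)$ be the supremum of $\limsup_{t\to\infty}|\tilde v(t)|$ over the admissible experiments with $|u(t)|\le a$ for all large $t$. Define
$$\Gamma:=\liminf_{a\downarrow0}\frac{\mathcal E(a)}{a}\in[0,\infty].$$
A solution of P1 would have $\mathcal E\equiv0$. We call $\Lambda$ a *gain* of the observer if (7) holds on a neighborhood of the closure of the set of triples $(X,q,u)$ visited in admissible experiments.

### 4.1 A locking lemma

Let $\mathcal C(a,\varsigma)$ be the set of episodes of size at most $\varsigma$ with $|u|\le a$. It contains $O$ and is closed under concatenation. The next lemma adapts the locking sequences of inductive inference [11].

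**Lemma 4.1.** Assume that $X$ is bounded in every admissible experiment. Let $r\in\{r^0,r^1\}$, $\varsigma\le\sigma$ and $\eta>\mathcal E(a)$, and let $H$ be an episode of size at most $\sigma$. There exist $E\in\mathcal C(a,\varsigma)$ and $\delta>0$ with the following property. For every $F\in\mathcal C(a,\varsigma)$ with $r$-residual at most $\delta$, the observer driven by $HEF$ satisfies $|\tilde v|\le\eta$ throughout $F$.

*Proof.* An episode of size at most $\sigma$ followed by permanent rest is admissible, so $X$ exists along it.

Suppose the claim is false and put $F_0:=O$. For $l=1,2,\dots$, its failure for $E=F_0\cdots F_{l-1}$ and $\delta=1/l$ provides an episode $F_l\in\mathcal C(a,\varsigma)$. This episode has $r$-residual at most $1/l$, and $|\tilde v|>\eta$ at some time during it.

The experiment $HF_0F_1\cdots$ is admissible and has $|u|\le a$ after $H$. Yet it gives $\limsup|\tilde v|\ge\eta>\mathcal E(a)$, a contradiction. ∎

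### 4.2 First impossibility result

**Proposition 1.** Consider the system (1) with $r\in\{r^0,r^1\}$, under Assumption 3.1. Let (2) be a semidifferentiable observer whose state is bounded in every admissible experiment. Then
$$\Gamma>0.$$
In particular, there is an admissible experiment in which $\tilde v$ does not tend to zero.

More precisely, let the probe $w$ have test families with constant $\kappa$ for both values, and put $\zeta:=z_{r^0}-z_{r^1}$. Then, for some finite $\Lambda$,
$$2\kappa\Gamma\ge|\dot\zeta(t)|-\Lambda e^{\Lambda t}\max_{[0,t]}|\zeta|,\qquad t\in[0,1].\tag{9}$$
If the observer has a gain, (9) holds with $\Lambda$ equal to that gain.

*Proof.* We may assume $\Gamma<\infty$. Let $r(j):=r^0$ for even $j$ and $r(j):=r^1$ for odd $j$.

*Step 1: training at decreasing amplitudes.* We select $a_1>a_2>\cdots$ recursively from a sequence that tends to zero and along which $\mathcal E(\kappa a)/a$ is finite and tends to $\kappa\Gamma$. Given $a_j$, let $\sigma_j$ be the size of $\mathcal T_j:=\mathcal T(r(j),a_j)$, and put
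$$\mathcal C_j:=\mathcal C(\kappa a_j,\sigma_j),\qquad \eta_j:=\mathcal E(\kappa a_j)+a_j/j.$$
Thus $\mathcal T_j\in\mathcal C_j$ and $\eta_j/a_j\to\kappa\Gamma$.

Start with $H_1:=O$, and take $a_1$ so small that $\sigma_1\le\sigma$. At stage $j$, apply Lemma 4.1 to $H_j$, $r(j)$, $\mathcal C_j$ and $\eta_j$. This yields $E_j\in\mathcal C_j$ and $\delta_j>0$. Set $H_{j+1}:=H_jE_jO$. Then choose $a_{j+1}$ so small that, with $\alpha$ from (5),
$$\sigma_{j+1}\le\min\{\sigma_j,\ \delta_j/\alpha\}.$$
It follows that $\mathcal C_{j+1}\subset\mathcal C_j$, and that every member of $\mathcal C_{j+1}$ has $r(j)$-residual at most $\delta_j$.

*Step 2: one state that passes all the tests.* Since $\sigma_j\to0$, the experiment $OE_1OE_2O\cdots$ is admissible by (5). So $X$ is bounded along it.

Let $X_l$ be the state at the end of $H_lE_l$. Along a subsequence, $X_l$ converges to a point $\bar X(0)$. The responses to $O$ from the states $X_l$ are pieces of this bounded trajectory. By Gronwall's inequality they converge, along the subsequence, to a solution $\bar X(t)$ on $[0,1]$. Put $P(t):=(\bar X(t),0,0)$.

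For $l>j$, the episode
$$F=OE_{j+1}\cdots OE_l\,\mathcal T_j$$
belongs to $\mathcal C_j$ and has $r(j)$-residual at most $\delta_j$. Therefore the observer started at $X_l$ has error at most $\eta_j$ throughout $\mathcal T_j$.

Let $q_j$ be the position in $\mathcal T_j$, and let $Y_j$ be the response to $\mathcal T_j$ from $\bar X(0)$. For large $j$ this response exists on $[0,1]$. Letting $l\to\infty$ along the subsequence and using continuous dependence on the initial state, we get
$$|B(Y_j,q_j,a_jw)-\dot q_j|\le\eta_j\quad\text{on }[0,1].\tag{10}$$
The same argument with $O$ in place of $\mathcal T_j$ gives $|B(P(t))|\le\eta_j$ for all $j$. Hence $B(P(t))\equiv0$.

*Step 3: linearization.* Divide (10) by $a_j$ and let $j\to\infty$, first through even and then through odd values. By (6) and Lemma 3.3, the outputs $\beta_0,\beta_1$ of the *same* system (8), driven by $z_{r^0}$ and $z_{r^1}$ respectively, satisfy
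$$|\beta_0-\dot z_{r^0}|\le\kappa\Gamma,\qquad |\beta_1-\dot z_{r^1}|\le\kappa\Gamma.$$
Let $\Lambda$ be such that (7) holds near the compact curve $P([0,1])$. Any gain qualifies, since this curve consists of limits of visited triples. The directional derivatives at $P(t)$ inherit (7). Lemma 3.2 applied to (8) then gives
$$|\beta_0(t)-\beta_1(t)|\le\Lambda e^{\Lambda t}\max_{[0,t]}|\zeta|,$$
and (9) follows from the triangle inequality.

*Step 4: positivity.* By controllability, there is a probe with $e_i^\top z_{r^0}(1)\neq0$. Lemma 3.1 supplies its test families. If $\Gamma=0$, then (9), $\zeta(0)=0$ and Gronwall's inequality force $\zeta\equiv0$ on $[0,1]$. Subtracting the two copies of (3) gives $(r^0-r^1)e_i^\top\dot z_{r^0}\equiv0$. This contradicts the choice of the probe. ∎

**Remark 4.1.** The observer may know both candidate coefficients, the limit $d^*$ of the disturbance and the initial state of the plant. It may also choose its own initial state. Since $\sigma$ and $k$ are arbitrary, it fails on motions that stay arbitrarily close to the equilibrium, together with any fixed number of derivatives.

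**Remark 4.2.** Steps 1 and 2 use only the Lipschitz property. They produce a state at which the observer imitates $r^0$ and $r^1$ alternately as the amplitude decreases. Directional derivatives forbid this behavior, and Proposition 4 exploits it.

## 5 Absence of a convergence rate for constant disturbances

No differentiability is needed in this section.

**Proposition 2.** Consider the system (1), with $r$ in an interval of positive length on which Assumption 3.1 holds, and any observer (2). Let $U\subset\mathbb R^N$ be open and nonempty, and let $\rho(t)>0$ tend to zero. Then there exist a value $r$, an initial state $X(0)\in U$ and an experiment with $d_r\equiv0$ such that either $X$ is not bounded or
$$\limsup_{t\to\infty}\frac{|\tilde v(t)|}{\rho(t)}=\infty.$$

*Proof.* Suppose not. By controllability and continuity, there is a probe with $e_i^\top z_r(1)\ne0$ for all $r$ in a subinterval. For each such $r$, choose a rational $a_r>0$ so small that the test $\mathcal T(r,a_r)$ of Lemma 3.1 has size at most $\sigma$ and has $\dot q_i\not\equiv0$ on $[0,1]$. This is possible by (6).

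Fix $r$. Each $\omega\in\Omega:=\{0,1\}^{\mathbb N}$ defines an experiment with $d_r\equiv0$. Its $j$-th time slot of length two contains the test if $\omega_j=1$, and rest otherwise. For each integer $c\ge1$, let $S_c$ be the set of pairs $(X(0),\omega)\in U\times\Omega$ such that
$$|X(t)|\le c\ \text{ for }t\ge0,\qquad |\tilde v(t)|\le c\rho(t)\ \text{ for }t\ge c.\tag{11}$$
By our supposition these sets cover $U\times\Omega$. By continuous dependence on finite intervals they are closed in it.

Baire's theorem gives an integer $c_r$, a nonempty open set $U'\subset U$ and a word of some length $l_r$ with the following property: (11) holds with $c=c_r$ for all $X(0)\in U'$ and all continuations of the word. The solution map of a locally Lipschitz differential equation is a homeomorphism between open sets. So the image of $U'$ at time $2l_r$ is open, and it contains a point $X_r\in\mathbb Q^N$.

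The quadruple $(a_r,c_r,l_r,X_r)$ takes countably many values. Hence two coefficients $r^0\ne r^1$ share the same quadruple $(a,c,l,X_*)$. For each of them, take the initial state that its word carries to $X_*$. Continue the word with $j$ slots of rest and then with the corresponding test.

When the tests begin, at $t_j:=2(l+j)$, the two observer states coincide. During the next unit of time both inputs equal $aw$. Let $q^0,q^1$ be the positions in the two tests. For large $j$, (11) and Lemma 3.2 give
$$|\dot q^0(t)-\dot q^1(t)|\le2c\rho(t_j+t)+\Lambda e^{\Lambda t}\max_{[0,t]}|q^0-q^1|,\qquad t\in[0,1].$$
Here $\Lambda$ is independent of $j$, because $|X|\le c$.

Let $j\to\infty$. Gronwall's inequality yields $q^0=q^1$ on $[0,1]$. Both residuals vanish, so (4) gives $\dot q^0_i\equiv0$ there. This contradicts the choice of $a$. ∎

**Remark 5.1.** Taking $\rho(t)=1/(1+t)$ excludes exponential convergence, even with an exponent that depends on the experiment. The proposition says nothing about schemes that must be started from one prescribed state.

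## 6 Two observers that delimit the lower bound

We return to the original variables. Inputs and disturbances are assumed continuous.

### 6.1 A smooth observer for any prescribed decay

Consider the class defined by Assumptions 4.1 and 4.2 of [1]. There $M^{-1}=TT^\top$, and some mapping $Q$ has Jacobian $T^{-1}$. Moreover, $T^\top e_i$ is constant for every index $i$ whose coefficient is unknown.

Collect the unknown coefficients in $r_u$, and let $S(q)$ have the corresponding columns $q_iT^\top e_i$. Let $R_k(q):=T^\top\mathfrak R_kT\ge0$, where $\mathfrak R_k$ is the known part of $\mathfrak R$. By equations (5)–(9) of [1], the variable $p:=T^{-1}\dot q$ obeys
$$\dot Q=p,\qquad \dot p=-R_kp-\dot Sr_u+T^\top(Gu-\nabla V+d).\tag{12}$$
The next design uses classical tools, namely filters as in [14] and a gradient law. It shows that the disturbances behind Proposition 1 cannot be confined to a fixed decay rate.

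**Proposition 3.** Consider a system of this class, and let $\rho(t)>0$ be continuous and tend to zero. There is a smooth function $\ell:\mathbb R^n\to\mathbb R$ such that, with $\Pi:=I+R_k(q)$, the observer
$$\begin{aligned}
p_0&=p_I+Q(q), & \dot p_I&=-\Pi p_0+T^\top(Gu-\nabla V),\\
\Phi&=\Phi_I-[\,0\ \ S(q)\,], & \dot\Phi_I&=-\Pi\Phi+[\,T^\top\ \ 0\,],\\
y&=y_I+Q(q), & \dot y_I&=-y-p_0,\\
\dot\Psi&=-\Psi+\Phi, & \dot{\hat\theta}&=\Psi^\top\nabla\ell(y-\Psi\hat\theta),\\
\hat v&=T(q)(p_0+\Phi\hat\theta)
\end{aligned}$$
has bounded state and ensures $\tilde v\to0$ for all initial conditions, whenever $q,\dot q,u$ are bounded and $d(t)-d_\infty=O(\rho(t))$ for some unknown $d_\infty$.

*Proof.* Let $\theta:=\mathrm{col}(d_\infty,r_u)$, $\epsilon:=p-p_0-\Phi\theta$ and $\nu:=y-\Psi\theta$. From (12),
$$\dot\epsilon=-\Pi\epsilon+T^\top(d-d_\infty),\qquad \dot\nu=-\nu+\epsilon.$$
Since $\Pi\ge I$, we have $\epsilon\to0$ and $\nu=O(\rho_1)$, where
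$$\rho_1(t):=(1+t)e^{-t}+\int_0^t(t-\tau)e^{-(t-\tau)}\rho(\tau)\,d\tau\to0.$$
The signals $p_0,\Phi,y,\Psi$ and their derivatives are bounded.

Choose $t_j\ge1$ such that $\rho_1(t)\le1/j$ for $t\ge t_j$. Let $h:\mathbb R\to\mathbb R$ be smooth, convex, nondecreasing and zero exactly on $(-\infty,0]$. Define
$$\ell(e):=\sum_{j\ge1}\frac{h(|e|^2-1/j)}{2^jt_j}.$$
This function is smooth, convex and positive definite, and it depends only on $\rho$ and $h$.

From some time on, $|\nu|^2\le\rho_1\le1$. From then on, the $j$-th term of $\ell(\nu)$ is at most $h(1)/(2^jt_j)$, and it vanishes after $t_j$. Hence $\ell(\nu)$ is integrable.

Put $\tilde\theta:=\hat\theta-\theta$ and $e:=y-\Psi\hat\theta=\nu-\Psi\tilde\theta$. By convexity,
$$\frac{d}{dt}\frac{|\tilde\theta|^2}{2}=(\nu-e)^\top\nabla\ell(e)\le\ell(\nu)-\ell(e).$$
So $\tilde\theta$ is bounded and $\ell(e)$ is integrable. Since $e$ and $\dot e$ are bounded, Barbalat's lemma gives $e\to0$. Therefore $\Psi\tilde\theta\to0$.

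The derivative of $\Psi\tilde\theta$ is $(\Phi-\Psi)\tilde\theta+\Psi\Psi^\top\nabla\ell(e)$. It is uniformly continuous, so it also tends to zero. Thus $\Phi\tilde\theta\to0$, and $\tilde v=T(\Phi\tilde\theta-\epsilon)\to0$. ∎

### 6.2 A Lipschitz observer for all convergent disturbances

Consider the unit mass
$$\ddot q=-r\dot q+u+d(t),\tag{13}$$
with $r$ in a known finite set $\{r^1,\dots,r^J\}$ of $J\ge2$ distinct values. The idea is to store a verdict on each candidate, for every signal level, in the binary digits of one state.

For $\gamma\in\{0,1\}$, define a closed "comb" in the $(x,\phi)$-plane:
$$Z_\gamma:=(\mathbb R\times\{0\})\ \cup\ \Big(\big(\tfrac\gamma3+\mathbb Z\big)\times\mathbb R\Big)\ \cup\ \bigcup_{j\ge1}\Big(\big(\tfrac\gamma3+2^{-j}\mathbb Z\big)\times[-2^{-j},2^{-j}]\Big).$$
Let $D_\gamma(x,\phi)$ be the distance to $Z_\gamma$. It is $1$-Lipschitz and at most $|\phi|$. Define the locally Lipschitz function
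$$W(x,\phi):=\mathrm{sat}_{6(1+|\phi|)D_0(x,\phi)}(\phi).$$

**Lemma 6.1.** $W=0$ on $Z_0$, and $W=\phi$ on $Z_1$.

*Proof.* The first claim is immediate, as is the second when $\phi=0$. Let $(x,\phi)\in Z_1$ with $\vartheta:=\min\{1,|\phi|\}>0$. Then $x\in\frac13+2^{-j}\mathbb Z$ for some $j\ge0$ with $2^{-j}\ge\vartheta$.

Take $(x',\phi')\in Z_0$. If $|\phi'|\le\vartheta/2$, then $|\phi-\phi'|\ge\vartheta/2$. Otherwise $x'\in2^{-l}\mathbb Z$ for some $l\ge0$ with $2^{-l}\ge\vartheta/2$, and so
$$|x-x'|\ge\tfrac13\,2^{-\max\{j,l\}}\ge\vartheta/6.$$
Thus $6(1+|\phi|)D_0\ge(1+|\phi|)\vartheta\ge|\phi|$. ∎

**Proposition 4.** For the system (13), take minimal realizations of the proper stable filters
$$v_0=\frac{s\,[u+(2s+1)q]}{(s+1)^2},\qquad \phi=-\frac{s^2q}{(s+1)^2},\qquad y=\frac{sq-v_0}{s+1},\qquad \psi=\frac{\phi}{s+1}.$$
For $b=1,\dots,J$, add
$$\begin{aligned}
\dot m_b&=-m_b+|y-r^b\psi|,\qquad g_b:=\min_{b'\ne b}m_{b'}-m_b,\\
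\dot x_b&=\max\{g_b,0\}\,D_1(x_b,\phi)-\max\{-g_b,0\}\,D_0(x_b,\phi),
\end{aligned}$$
and set
$$\hat v=v_0+\sum_{b=1}^Jr^b\,W(x_b,\phi).$$
This locally Lipschitz observer has bounded state and ensures $\tilde v\to0$ for all initial conditions, whenever $q,\dot q,u$ are bounded and $d(t)$ converges to some unknown limit.

*Proof.* *Step 1: the signs of the $g_b$.* Up to exponentially decaying terms,
$$\dot q-v_0-r\phi=\frac{s}{(s+1)^2}\,d,$$
which tends to zero. Hence $y-r\psi\to0$, and
$$m_b=|r-r^b|\,\mu+o(1),\qquad \mu(t):=\int_0^te^{-(t-\tau)}|\psi(\tau)|\,d\tau.$$
The filter states and the $m_b$ are bounded, and so are $\dot\phi$, $\dot\psi$ and $\ddot\psi$.

Suppose $\mu(t_l)\to0$ along a sequence $t_l\to\infty$. Then the restrictions of $\psi$ to $[t_l-1,t_l]$ tend to zero in $L^1$. By the Arzelà–Ascoli theorem they also tend to zero in $C^1$. Therefore $\phi(t_l)=\dot\psi(t_l)+\psi(t_l)\to0$.

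Consequently, for every $c>0$ there is $c'>0$ such that, at all sufficiently late times,
$$|\phi|\ge c\quad\Longrightarrow\quad
\begin{cases}g_b\ge c'&\text{if }r^b=r,\\ g_b\le-c'&\text{if }r^b\ne r.\end{cases}\tag{14}$$

*Step 2: boundedness.* The vector field of $x_b$ is nonpositive on $\frac13+\mathbb Z$, where $D_1=0$. It is nonnegative on $\mathbb Z$, where $D_0=0$. By the comparison principle, $x_b$ is bounded.

*Step 3: a false candidate.* Let $r^b\ne r$ and $j\ge1$. By (14), at late times $g_b>0$ implies $|\phi|<2^{-j}$. The vector field is then nonpositive on all of $\frac13+2^{-j}\mathbb Z$, so $x_b$ cannot cross these points to the right. It follows that
$$\limsup x_b\le\liminf x_b+2^{-j}.$$
Since $j$ is arbitrary, $x_b$ converges.

The signal $D_0(x_b,\phi)$ is Lipschitz in time. If it did not tend to zero, it would exceed some $c>0$ on arbitrarily late intervals of a fixed length. On these intervals $|\phi|\ge c$, so (14) gives $\dot x_b\le-cc'$. This contradicts the convergence of $x_b$. Hence $(x_b,\phi)$ approaches $Z_0$, and $W(x_b,\phi)\to0$.

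*Step 4: the true candidate.* Let $r^b=r$. At late times the vector field is nonnegative on $2^{-j}\mathbb Z$, so $x_b$ again converges. By (14), $D_1\ge c$ implies $\dot x_b\ge cc'$ at late times. As in Step 3, $D_1(x_b,\phi)\to0$. Lemma 6.1, continuity and boundedness then give $W(x_b,\phi)-\phi\to0$.

Adding the contributions, $\hat v-v_0-r\phi\to0$. Hence $\tilde v\to0$. ∎

**Remark 6.1.** For $J=2$, this observer meets every hypothesis of Proposition 1 except semidifferentiability, and it has $\mathcal E\equiv0$. Finite dimension, bounded state and locally Lipschitz equations therefore do not, by themselves, force persistent bursts.

## 7 Physical examples

### 7.1 Fully actuated systems

If $G(q^*)$ has rank $n$ at some point, Assumption 3.1 holds for every $d^*$ and every friction matrix. Propositions 1 and 2 thus apply to every fully actuated robot with one uncertain friction coefficient, whatever its inertia matrix.

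### 7.2 The 2D spider crane

For the crane of [1, Section 6.3], the first two coordinates are actuated and the unknown coefficient is $r_3$. The gravitational energy is $V=(m_r+m)gq_2-mgL_3\cos q_3$. Take $q^*=0$, $d^*=0$ and $u^*=\mathrm{col}(0,(m_r+m)g)$.

The unactuated row of $M(0)s^2+\mathfrak Rs+K$ is
$$\big[\,mL_3s^2\quad 0\quad mL_3^2s^2+r_3s+mgL_3\,\big].$$
It vanishes for no complex $s$, so (3) is controllable by the Hautus test. Propositions 1, 2 and 3 all apply. For this crane, a smooth observer with bounded state can reject disturbances that settle at any one prescribed rate, but none can reject all disturbances that settle.

### 7.3 A single mass

Here the lower bound (9) is tight up to a constant factor.

**Proposition 5.** Consider (13) at the origin, with $r\in\{r^0,r^1\}\subset[0,1]$ and $\Delta:=r^1-r^0>0$. Let $\Lambda\ge5$. Over all observers that satisfy the hypotheses of Proposition 1 and have gain $\Lambda$,
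$$\frac{\Delta}{25\Lambda^2}\le\inf\Gamma\le\frac{25\Delta}{\Lambda^2}.$$
The upper bound is met by a linear observer that does not estimate $r$.

*Proof.* For the lower bound, take a probe with $0\le w\le1$ and compact support in $(0,1)$, and extend it by zero. Its response satisfies $0\le\dot z_r\le1$ and $0\le rz_r\le1$ for all $t\ge0$.

Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and equal to $0$ near $2$. For $\tau\ge1$, set on $[0,2\tau]$
$$q=a\chi(t/\tau)z_r(t),\qquad u=\ddot q+r\dot q.$$
Then $u=aw$ up to time $\tau$, and $|u|\le\alpha a/\tau$ afterwards. For large $\tau$ this is a test family with $\kappa=1$.

Letting $w\to1$ in $L^1(0,1)$, we obtain (9) for the difference $\zeta$ of the two step responses. This difference satisfies
$$\Delta te^{-t}\le\ddot\zeta=e^{-r^0t}-e^{-r^1t}\le\Delta t.$$
At $t=0.6/\Lambda\le0.12$, inequality (9) gives
$$2\Gamma\ge\Delta t^2\Big(\frac{e^{-0.12}}{2}-\frac{0.6\,e^{0.6}}{6}\Big)\ge\frac{0.09\,\Delta}{\Lambda^2},$$
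which implies the lower bound.

For the upper bound, put $\lambda:=\Lambda/5$ and $\bar r:=(r^0+r^1)/2$. Consider
$$\hat v=\lambda X_1+(2\lambda-\bar r)q,\qquad \dot X_1=\lambda(X_2+q)-2\hat v+\frac u\lambda,\qquad \dot X_2=-\hat v.$$
This stable linear system satisfies (7) globally, with the maximum norm and the constant $5\lambda=\Lambda$. Up to decaying terms,
$$\tilde v=\frac{r-\bar r}{(s+\lambda)^2}\,\ddot q-\frac{s}{(s+\lambda)^2}\,d.$$
If $d\to0$ and $|u|\le a$ for large $t$, then (13) gives $\limsup|\ddot q|\le2a$. Hence $\mathcal E(a)\le\Delta a/\lambda^2=25\Delta a/\Lambda^2$. ∎

## 8 Future research

Proposition 4 needs a finite set of candidate coefficients. We have not determined whether a locally Lipschitz observer without directional derivatives can solve P1 when the coefficient ranges over an interval. By Remark 4.2, such an observer would have to store different answers for infinitely many signal levels in one finite-dimensional state.

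Our proofs choose the input freely. A second question is what survives when the input comes from a given position-feedback controller and only the reference can be chosen. A third is whether Proposition 1 has an analogue for vanishing noise in the position measurement.
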